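# The Price of Selecting Inducing Points Online for Squared Exponential Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming sparse Gaussian process (**GP**) summarizes each observation with the inducing points (**IPs**) that exist when it arrives. Galy-Fajou and Opper (2021) proposed a one-pass rule, **OIPS**, for growing this set, and bounded the error of the final set. We ask how many extra IPs are needed because later IPs come too late for earlier data. We answer this for the squared exponential kernel with fixed hyper-parameters, when IPs are never moved or removed.

On a long, finely and evenly sampled time series with Gaussian noise, reaching a given expected KL divergence to the exact posterior takes asymptotically $\sqrt3$ times as many IPs online as offline. The lower bound holds for every online rule that ignores the labels, and OIPS with a short warm start attains it. For a grid extending ahead of the data, we find the exact curve along which the factor falls to $1$. For arbitrary streams in a large cube of fixed dimension $D$, with a small uniform tolerance on the residual variance, the worst-case online and offline budgets differ asymptotically by the factor $(1+2/D)^{D/2}<e$.

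## 1 Introduction

Sparse GPs avoid the cubic cost of exact inference by summarizing $N$ observations with $M$ inducing points (Titsias, 2009). Bui et al. (2017) showed how to update such a summary on a stream. Galy-Fajou and Opper (2021) added a selection rule, Online Inducing Points Selection (OIPS), which keeps an input when its kernel value with every current IP is below a threshold $\rho$.

Their guarantee, like the offline guarantees of Burt et al. (2019), measures how well the *final* IPs explain the data. This leaves two questions:

- An observation is discarded once it has been projected on the *current* IPs. In a time series these all lie on one side of it, so the model must extrapolate. How many more IPs does this cost?
- OIPS looks only at the nearest IP. Could a more elaborate rule, perhaps one using tight clusters to capture derivatives, cost less?

We work with the squared exponential (**SE**) kernel, fixed hyper-parameters, and IPs that are only ever added. Our contributions are the following:

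- On evenly spaced inputs, we prove a finite-sample lower bound on the residual variances of every online rule. It is given by Euler's product, and warm-started OIPS essentially matches it.
- For long, finely sampled series and rules that ignore the labels, we show that the online budget for a KL target is asymptotically $\sqrt3$ times the offline budget. Looking $o(\sqrt{\log N})$ lengthscales ahead does not help. For grids, we compute the effect of a longer look-ahead.
- In fixed dimension $D$, we determine the worst-case online and offline budgets for a small residual tolerance on a large cube. Their ratio tends to $(1+2/D)^{D/2}$.

Section 2 reviews the model and earlier work. Section 3 gives the algorithm and the theorems, Section 4 evaluates the formulas, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Background

### 2.1 Sparse Variational Gaussian Processes

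**Gaussian processes:** We measure distances in lengthscales, so $k(x,x')=\exp(-\|x-x'\|^2)$. The labels are $y_n=f(x_n)+\text{noise}$, where $f\sim\mathcal{GP}(0,k)$ and the noise is i.i.d. $\mathcal N(0,\sigma^2)$.

**Sparse approximation:** Given locations $Z$, the posterior is approximated by a distribution $p(f\mid\boldsymbol u)q(\boldsymbol u)$ with $\boldsymbol u=f(Z)$. The variance that $Z$ leaves unexplained at $x$ is

$$v(x\mid Z)=1-K_{xZ}K_Z^{-1}K_{Zx}=\max\{g(x)^2:\ \|g\|\le1,\ g|_Z=0\},\tag{1}$$

where the norm is that of the reproducing kernel Hilbert space (RKHS). The last expression also defines $v$ for infinite $Z$. Enlarging $Z$ can only decrease $v$.

### 2.2 Inducing points selection methods

Offline, Burt et al. (2019) showed that sampling from a $k$-DPP gives a small KL divergence with $\mathcal O(\log^D N)$ points, for the SE kernel and Gaussian inputs. The offline constants in our theorems are phase-space counts of the kind introduced by Landau (1967). We derive them only as a baseline.

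Online, Csató and Opper (2002) and Engel et al. (2004) keep $x$ when $v(x\mid Z)$ exceeds a tolerance. We call this the *variance rule*. The test used by OIPS is known in adaptive filtering as the coherence criterion (Richard et al., 2009). Honeine (2015) and Terenin et al. (2024) study the conditioning of such separated sets.

Calandriello et al. (2016) give Nyström guarantees for sequential leverage-score sampling, which also deletes points. Ohn (2026) proves regret bounds for online sparse variational GPs. We know of no earlier result that determines the online budget with its constant, or separates it from the offline budget.

For a regular grid, the one-step prediction error is classical. It is the geometric mean of the spectral density, by the Szegő–Kolmogorov formula, and its product form for the SE kernel goes back at least to Pasupathy and Damodar (1992). The new points here are that no other placement does better, the consequence for the streaming posterior, the look-ahead curve, and the constant in higher dimensions.

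### 2.3 Online Variational Gaussian Process Learning

A **selection** is a nested sequence of finite sets $Z_1\subseteq\dots\subseteq Z_N$. Its size is $M=|Z_N|$. It may depend on all the inputs, including future ones, but not on the labels. An **offline** selection has $Z_1=\dots=Z_N$. Processing a batch corresponds to keeping $Z_n$ constant along that batch.

Let $\boldsymbol u_n=f(Z_n)$ and let $q_0$ be the prior. The update of Bui et al. (2017) chooses, among distributions $p(f\mid\boldsymbol u_n)q(\boldsymbol u_n)$, the one closest in KL divergence to the normalized product $q_{n-1}(f)\,p(y_n\mid f)$. As the sets are nested, $q_{n-1}$ belongs to this family. The update therefore multiplies $q_{n-1}$ by $\exp\mathbb E[\log p(y_n\mid f)\mid\boldsymbol u_n]$, which gives

$$q_N(f)\propto p(f)\prod_{n=1}^N\mathcal N\big(y_n\,\big|\,\mathbb E[f(x_n)\mid\boldsymbol u_n],\sigma^2\big).\tag{2}$$

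For an offline selection, this is the posterior of Titsias (2009). Define the **residuals** and the expected divergence

$$v_n=v(x_n\mid Z_n),\qquad \mathcal K=\mathbb E_{\boldsymbol y}\,\mathrm{KL}\big(q_N\,\|\,p(\cdot\mid\boldsymbol y)\big),$$

where $\boldsymbol y$ is drawn from the model. The following is a streaming counterpart of the trace bounds of Burt et al. (2019). It is proved in Appendix A.

**Proposition 1.** *There is an absolute constant $C$ such that every selection satisfies:*

1. *If $\sum_nv_n\le\sigma^2$, then $\mathcal K\le C\sigma^{-2}\sum_nv_n$.*
2. *If $\mathcal K\le1$, then $\sum_nv_n\le C(\sigma^2+\|K_X\|_{\rm op})\,\mathcal K$.*

## 3 Algorithm

### 3.1 Adding New Inducing Points

We make one change to OIPS. At the start of a series there are too few IPs to extrapolate from, so the first $J\ge1$ inputs are kept unconditionally. The original rule is the case $J=1$.

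> **Algorithm 1: OIPS with a warm start**
>
> **Input:** sample $x_n$, current set $Z_{n-1}$, threshold $0<\rho<1$, integer $J$
>
> **if** $n\le J$ or $\max_{z\in Z_{n-1}}k(x_n,z)<\rho$ **then** $Z_n\leftarrow Z_{n-1}\cup\{x_n\}$
>
> **else** $Z_n\leftarrow Z_{n-1}$
>
> **return** $Z_n$

Theorems 1–3 concern the time series $x_n=n\delta$, $1\le n\le N$, of duration $T=N\delta$. A selection has **look-ahead $h$** if $Z_n\subset(-\infty,x_n+h]$ for all $n$.

A rule that chooses among the inputs seen so far has look-ahead $0$. If it works on batches of duration $h$, it has look-ahead $h$. The definition also permits IPs that are not inputs.

### 3.2 Theoretical guarantees

**Residuals on a time series:** For $0\le m\le\infty$, put

$$P_m(r)=\prod_{j=1}^m\big(1-e^{-2jr^2}\big).$$

**Theorem 1.** *Let $x_n=n\delta$, let $s\ge1$ be an integer, and let $r=s\delta$.*

1. *Every selection of size $M$ with look-ahead $0$ has $v_n\ge P_\infty(r)$ for at least $N-sM$ indices $n$.*
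2. *Algorithm 1 with $e^{-r^2}<\rho\le e^{-(r-\delta)^2}$ has size at most $N/s+J$, and $v_n\le P_J(r)$ for all $n$.*

The proof is in Appendix B. Keeping all residuals below $P_\infty(r)$ thus requires $N/s$ points. OIPS reaches this level with $J$ more points, up to the factor $P_J/P_\infty$, which tends to $1$ geometrically in $J$. For fine sampling, the level is approximately Euler's product $\prod_{j\ge1}(1-\rho^{2j})$.

**Number of inducing points for a KL target:** Let $\kappa\le1$ be the target and set $L=\log(N/\kappa)$. We fix $\sigma$ and let $N\to\infty$ with

$$L=\mathcal O(\log N),\qquad \delta\sqrt L\to0,\qquad \delta=N^{-o(1)}.\tag{3}$$

The second condition says that the sampling is fine enough for sparsity to be possible. The third says that the series is long. For example, one can take $\kappa$ constant and $\delta=1/\log N$.

**Theorem 2.** *Let $x_n=n\delta$ and assume (3). The smallest size of an offline selection with $\mathcal K\le\kappa$ is*

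$$\Big(\frac2\pi+o(1)\Big)T\sqrt L.$$

*For any $0\le h=o(\sqrt L)$, the smallest size of a selection with look-ahead $h$ and $\mathcal K\le\kappa$ is*

$$\Big(\frac{2\sqrt3}\pi+o(1)\Big)T\sqrt L.$$

*The first value is attained by a subset of the inputs. The second is attained by Algorithm 1 with $J=\lceil L^2\rceil$ and a suitable $\rho$.*

The proof is in Appendix C. The lower bound holds even when all inputs are known in advance. The cost comes entirely from where the IPs are allowed to lie.

**Effect of looking ahead:** Consider the grid selection $Z_n=r\mathbb Z\cap[-L,\,x_n+h]$. Apart from end effects, this is what OIPS provides when each posterior update is delayed by $h$. Let $\mathrm{Li}_2(t)=\sum_{j\ge1}t^j/j^2$.

**Theorem 3.** *Let $x_n=n\delta$, assume (3), and let $h=\beta\sqrt L$ with $\beta\ge0$ fixed. Among these grid selections, the smallest size with $\mathcal K\le\kappa$ is $(1/c_\beta+o(1))\,T\sqrt L$, where $c_\beta$ is the unique positive solution of*

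$$c^2=\frac{\pi^2}4-\mathrm{Li}_2\big(e^{-2\beta c}\big).\tag{4}$$

The proof is in Appendix D. The ratio to the offline budget is $\pi/(2c_\beta)$. It equals $\sqrt3$ at $\beta=0$ and tends to $1$ as $\beta\to\infty$.

**Arbitrary streams in dimension $D$:** We now require $v_n\le\eta$ for all $n$. For a finite stream $X$, define:

- $M_{\rm off}(X)$, the smallest size of such an offline selection contained in $X$;
- $M_{\rm on}(X)$, the smallest size of such a selection with $Z_n\subseteq\{x_1,\dots,x_n\}$.

Let $\omega_D$ be the volume of the unit ball.

**Theorem 4.** *Fix $D\ge1$. Let $\eta=e^{-L}$, with $L\to\infty$ and $a/\sqrt L\to\infty$. Taking suprema over finite streams in $[0,a]^D$,*

$$\sup_XM_{\rm off}(X)=(1+o(1))\,\omega_D\Big(\frac{a\sqrt L}\pi\Big)^D,$$

$$\sup_XM_{\rm on}(X)=(1+o(1))\Big(1+\frac2D\Big)^{D/2}\omega_D\Big(\frac{a\sqrt L}\pi\Big)^D.$$

*The variance rule stays within the second budget on every stream. The matching lower bound holds on a stream sorted by its first coordinate.*

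The proof is in Appendix E. The constant has a simple interpretation. A set of given density can resolve a ball of frequencies, and the logarithm of the SE spectral density is quadratic. The offline error is set by its value on the boundary of the ball, and the online error by its mean over the ball. The mean of $\|\xi\|^2$ over the unit ball is $D/(D+2)$.

## 4 Numerical illustration

The numbers below evaluate the formulas. They do not come from experiments on data.

Take $\rho=0.9$ on a very finely sampled series, away from its ends. The largest residual incurred by the streaming posterior is about $2.2\cdot10^{-3}$. Measured against the final set, the same inputs have residuals below $1.2\cdot10^{-8}$, by Lemma 2. An analysis of the final set misses five orders of magnitude.

Solving (4) shows how quickly look-ahead removes the cost:

| $\beta$ | 0 | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|---|
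| Limiting ratio to the offline budget | 1.73 | 1.32 | 1.15 | 1.05 | 1.01 |

The worst-case ratio in Theorem 4 is $1.73$, $2$, $2.15$ and $2.49$ for $D=1,2,3$ and $10$.

## 5 Conclusion

For the SE kernel on a long, finely and evenly sampled series, adding IPs only from the past costs a factor $\sqrt3$. Warm-started OIPS is asymptotically optimal under this constraint, so a better acceptance test cannot lower the leading constant. A look-ahead of order $\sqrt{\log N}$ lengthscales can.

Our lower bounds do not cover methods that move or delete IPs, or that learn the hyper-parameters. Theorem 3 is restricted to grids. For $D\ge2$ we have determined only the worst case, and we do not know whether dense time-ordered streams force the same constant.

## A Derivations for the streaming posterior

We prove Proposition 1. Both posteriors have the prior as their conditional law given $f(X\cup Z_N)$, so it suffices to compare them on these values. Represent the values as linear functions of a vector $w\sim\mathcal N(0,I)$, and divide the labels by $\sigma$.

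The exact model is then $\boldsymbol y=\Phi w+\mathcal N(0,I)$. By (2), $q_N$ is the posterior in a model $\boldsymbol y=\Psi w+\mathcal N(0,I)$, where

$$\|\Phi-\Psi\|_F^2=t:=\sigma^{-2}\sum_nv_n.$$

Set $A=I+\Phi^\top\Phi$, $B=I+\Psi^\top\Psi$ and $G=B^{-1}\Psi^\top-A^{-1}\Phi^\top$. Let $b_i$ be the eigenvalues of $H=A^{-1/2}BA^{-1/2}$. Let $\mathcal K'$ be the expected divergence with its two arguments exchanged. The Gaussian KL formula gives

$$2\mathcal K=\sum_i(b_i^{-1}-1+\log b_i)+\mathbb E\|A^{1/2}G\boldsymbol y\|^2,$$

$$2\mathcal K'=\sum_i(b_i-1-\log b_i)+\mathbb E\|B^{1/2}G\boldsymbol y\|^2.$$

If either divergence is at most $1$, all $b_i$ lie in a fixed compact subset of $(0,\infty)$. Both sums are then comparable to $\|H-I\|_F^2$, and the two expectations are comparable to each other. So $\mathcal K$ and $\mathcal K'$ agree up to an absolute factor.

The KL divergence between the two joint laws of $(w,\boldsymbol y)$ is $t/2$. The chain rule gives $\mathcal K'\le t/2$, which proves part 1.

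For part 2, use the identity

$$\Psi^\top-\Phi^\top=A^{1/2}\big[HA^{1/2}G+(H-I)A^{-1/2}\Phi^\top\big].$$

Since $\operatorname{Cov}(\boldsymbol y)\succeq I$, we have $\|A^{1/2}G\|_F^2\le2\mathcal K$. Also $\|H\|_{\rm op}\le C$, $\|H-I\|_F^2\le C\mathcal K$ and $\|A^{-1/2}\Phi^\top\|_{\rm op}\le1$. Hence $t\le C\|A\|_{\rm op}\mathcal K$, and $\|A\|_{\rm op}=1+\sigma^{-2}\|K_X\|_{\rm op}$. ∎

## B Proof of Theorem 1: Residuals on a time series

For finite $Z\subset\mathbb R$, let

$$R_x(y)=k(y,x)-\sum_{z\in Z}a_zk(y,z)$$

be the component of $k(\cdot,x)$ orthogonal to all the $k(\cdot,z)$. It vanishes on $Z$ and satisfies $R_x(y)=R_y(x)$ and $R_x(x)=v(x\mid Z)$.

The first lemma uses the sign-counting method of total positivity (Karlin, 1968).

**Lemma 1.** *Let $x\notin Z$. Moving points of $Z$ away from $x$, while preserving the order of $Z\cup\{x\}$, does not decrease $v(x\mid Z)$.*

*Proof.* The function $e^{y^2}R_x(y)$ is a nonzero combination of the $|Z|+1$ exponentials $e^{2wy}$, $w\in Z\cup\{x\}$. By Descartes' rule for exponential sums, its number of real zeros, counted with multiplicity, is at most the number of sign changes among its coefficients. It has $|Z|$ zeros. So the coefficients strictly alternate, these zeros are simple, and there are no others.

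Let $z$ be the $j$-th point of $Z$ on one side of $x$, counting from $x$. By alternation, $a_z$ has sign $(-1)^{j-1}$. Since $R_x(x)>0$, the derivative of $R_x$ at $z$ in the direction of $x$ has the same sign.

Differentiating $v=\min_a\|k(\cdot,x)-\sum_z a_zk(\cdot,z)\|^2$ gives $\partial v/\partial z=-2a_zR_x'(z)$. Thus $v$ decreases when $z$ moves toward $x$. Linear interpolation between two configurations preserves their common order, which proves the lemma. ∎

**Lemma 2.** *Let $Z=\{-r,-2r,\dots,-nr\}$ and $\tau=e^{-2r^2}$, and write $P_m=P_m(r)$. Then $v(0\mid Z)=P_n$.*

*Now let $x=-(m+\alpha)r$, with an integer $0\le m<n$ and $0<\alpha<1$. Thus $x$ has $m$ points of $Z$ on its right and $m'=n-m$ on its left. Then*

$$v(x\mid Z)\le\tau^{-1/4}\,\frac{P_m^2P_{m'}^2}{P_{m+m'}}.$$

*If $\alpha\in[1/3,2/3]$, then also*

$$v(x\mid Z)\ge\tau^{m+1}(1-\tau^{1/3})^4\,\frac{P_m^2P_{m'}^2}{P_{m+m'}}.$$

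*Proof.* Put $u=e^{2ry}$. The functions $k(y,z)$, $z\in Z$, span the same space as $e^{-y^2}u^{-j}$, $1\le j\le n$. The function

$$g(y)=e^{-y^2}\prod_{j=1}^n(1-\tau^j/u)$$

differs from $k(y,0)$ by an element of this space and vanishes on $Z$. Hence $g=R_0$, and $v(0\mid Z)=g(0)=P_n$.

Let $\theta=n+x/r$, a non-integer in $(0,n)$. Since $k(y,x)=e^{-x^2-y^2}u^{-n}u^\theta$, computing $R_x$ amounts to interpolating $u^\theta$ at $\tau,\dots,\tau^n$ by a polynomial of degree less than $n$. Newton's remainder formula gives

$$R_x(y)=e^{-x^2}g(y)\,\Delta(u),$$

where $\Delta(u)$ is the divided difference of $t\mapsto t^\theta$ at $\tau,\dots,\tau^n,u$. Deforming its Cauchy integral onto the negative axis gives

$$\Delta(u)=\pm\frac{\sin\pi\theta}{\pi}\int_0^\infty\frac{t^\theta\,dt}{(t+u)\prod_{j=1}^n(t+\tau^j)},$$

with a sign independent of $u$. Therefore $1\le\Delta(u)/\Delta(1)\le1/u$ for $0<u\le1$. As $R_x(0)=g(x)$, we obtain

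$$\frac{g(x)^2}{P_n}\le v(x\mid Z)\le\tau^{-(m+\alpha)}\frac{g(x)^2}{P_n}.$$

Extracting the powers of $\tau$ from the first $m$ factors of $g(x)$ gives

$$g(x)^2=\tau^{m+\alpha^2}\prod_{i=0}^{m-1}(1-\tau^{i+\alpha})^2\prod_{i=1}^{m'}(1-\tau^{i-\alpha})^2.$$

The two products are at most $P_m^2$ and $P_{m'}^2$. For $\alpha\in[1/3,2/3]$, each is at least $(1-\tau^{1/3})^2$ times its upper bound. Together with $\alpha^2-\alpha\ge-1/4$, this proves both estimates. ∎

The next lemma is a form of F. Riesz's rising sun lemma.

**Lemma 3.** *Let $Z\subset\mathbb R$ have $M$ points and let $r>0$. There are $M$ half-open intervals of length $r$ such that, for every $x$ outside them, the $j$-th nearest point of $Z\cap(-\infty,x]$ is at distance at least $jr$ from $x$, whenever it exists.*

*Proof.* Write $z_1<\dots<z_M$. Set $b_1=z_1$ and $b_i=\max(z_i,b_{i-1}+r)$, and take the intervals $[b_i,b_i+r)$.

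Suppose $x$ avoids them. Induction on $i$ shows that $b_i+r\le x$ whenever $z_i\le x$. If $m$ is the last such index, then

$$z_{m-j+1}\le b_{m-j+1}\le b_m-(j-1)r\le x-jr.\qquad∎$$

**Proof of Theorem 1.** For part 1, apply Lemma 3 to $Z_N$. Each interval contains at most $s$ inputs. For every input outside the intervals, Lemmas 1 and 2 give

$$v_n\ge v\big(x_n\mid Z_N\cap(-\infty,x_n]\big)\ge P_\infty(r).$$

For part 2, the algorithm keeps the first $J$ inputs and then every $s$-th input. A kept input has residual zero. For a rejected input and each $j\le J$, the $j$-th nearest IP lies on its left within distance $jr$. Lemmas 1 and 2 give $v_n\le P_J(r)$. ∎

## C Proof of Theorem 2: The factor $\sqrt3$

### C.1 Preliminaries

Let $\bar v=N^{-1}\sum_nv_n$. Under (3), $\|K_X\|_{\rm op}\le1+\sqrt\pi/\delta=e^{o(L)}$. Proposition 1 therefore shows that, for each fixed $\gamma>0$ and large $N$,

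$$\bar v\le e^{-(1+\gamma)L}\ \Rightarrow\ \mathcal K\le\kappa,\qquad\quad \bar v\ge e^{-(1-\gamma)L}\ \Rightarrow\ \mathcal K>\kappa.\tag{5}$$

Comparing the sum $\log P_m$ with an integral gives, as $r\to0$ and uniformly in $0\le m\le\infty$,

$$\log P_m(r)=-\frac{\pi^2/6-\mathrm{Li}_2(e^{-2mr^2})}{2r^2}+\mathcal O\Big(\log\frac1r\Big).\tag{6}$$

We list eigenvalues in decreasing order.

**Lemma 4.** *Let $x_n=n\delta$, $w>0$ and $p=\lceil w/\delta\rceil$. For $i+p\le N$,*

$$\lambda_i(K_X)\ge\frac{\sqrt\pi}\delta\Big(e^{-\pi^2(i+p)^2/(4T^2)}-e^{-w^2}\Big).$$

*Proof.* Let $\Gamma$ be the $N\times N$ circulant matrix with entries $\sum_{m\in\mathbb Z}e^{-(n-n'+mN)^2\delta^2}$. By Poisson summation, its eigenvalue at frequency $j$ is at least $(\sqrt\pi/\delta)e^{-\pi^2j^2/T^2}$. Hence

$$\lambda_\ell(\Gamma)\ge(\sqrt\pi/\delta)\,e^{-\pi^2\ell^2/(4T^2)}\qquad(\ell\le N).$$

The leading blocks of size $N-p$ in $\Gamma$ and $K_X$ differ by a symmetric matrix whose absolute row sums are at most

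$$2\sum_{n>p}e^{-n^2\delta^2}\le(\sqrt\pi/\delta)\,e^{-w^2}.$$

Cauchy interlacing for both blocks and Weyl's inequality give the claim. ∎

### C.2 The offline budget

Fix a small $\gamma>0$.

*Lower bound.* The Nyström approximation built on $Z_N$ has rank at most $M$ and is dominated by $K_X$. So every selection, offline or not, satisfies $N\bar v\ge\sum_{i>M}\lambda_i(K_X)$.

Apply Lemma 4 with $w=\sqrt{2L}$, so that $p=N^{o(1)}=o(T)$. It gives

$$\lambda_i\ge e^{-(1-\gamma)^2L-o(L)}\qquad\text{for } i\le(1-\gamma)\tfrac2\pi T\sqrt L.$$

If $M\le(1-2\gamma)\frac2\pi T\sqrt L$, it follows that $\bar v\ge e^{-(1-\gamma)^2L-o(L)}$. Then $\mathcal K>\kappa$ by (5).

*Upper bound.* Choose an integer $s$ with $r=s\delta\sim(1-\gamma)\pi/(2\sqrt L)$. Keep every $s$-th input, and all inputs within distance $L$ of either end. The size is $(1+o(1))T/r$.

Every remaining input has at least $L/r-2$ grid points on each side. Lemma 2 and (6) bound its residual by

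$$\exp\Big(-\frac{\pi^2}{4r^2}+o(L)\Big)=\exp\Big(-\frac{L}{(1-\gamma)^2}+o(L)\Big).$$

Apply (5) and let $\gamma\to0$.

### C.3 The online budget

Put $r_*=\pi/(2\sqrt{3L})$, so that $\pi^2/(12r_*^2)=L$.

*Upper bound.* Take $r=s\delta\sim(1-\gamma)r_*$ and $J=\lceil L^2\rceil$. Theorem 1 and (6) give $M\le(1+o(1))T/r$ and $\bar v\le e^{-L/(1-\gamma)^2+o(L)}$. Apply (5) and let $\gamma\to0$.

*Lower bound.* Suppose $M\le(1-\gamma)T/r_*$. Put $r=(1+\gamma/2)r_*$ and $r'=\gamma r_*/2$. Apply Lemma 3 to $Z_N$ with length $r$, and its mirror image with length $r'$. The two families of intervals contain at most

$$M\big((r+r')/\delta+2\big)\le(1-\gamma^2+o(1))N$$

inputs. Let $x=x_n$ be any other input. We build a test function for (1) as a product of two factors.

Write $\|\cdot\|_\theta$ for the RKHS norm of the kernel $e^{-\theta(y-y')^2}$. Fix $\theta>0$ such that $b:=(1-\theta)(1+\gamma/2)^2>1$. After rescaling, Lemmas 1 and 2 provide a function $g$ that vanishes on $Z_N\cap(-\infty,x]$ and satisfies

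$$\|g\|_{1-\theta}\le1,\qquad g(x)^2\ge P_\infty\big(r\sqrt{1-\theta}\big)=e^{-L/b+o(L)}.$$

Let $x+d_1<\dots<x+d_m$ be the points of $Z_N$ in $(x,x+h]$. We have $d_j\ge jr'$, so $m\le h/r'=o(L)$. Define

$$\mu(y)=e^{-\theta(y-x)^2}\prod_{j=1}^m\Big(1-\frac{y-x}{d_j}\Big).$$

The coefficient of $(y-x)^i$ in the product has absolute value at most $\binom mi/(i!\,r'^i)$. Moreover,

$$\big\|(y-x)^ie^{-\theta(y-x)^2}\big\|_\theta^2=\frac{i!}{(2\theta)^i}.$$

With $\Lambda=1/(2\theta r'^2)=\Theta(L)$, this gives

$$\|\mu\|_\theta\le\sum_{i=0}^m\binom mi\sqrt{\Lambda^i/i!}\le2^m(e\Lambda/m)^{m/2}=e^{o(L)}.$$

When $m=0$ the norm is $1$.

The product $g\mu$ vanishes on $Z_n$ and equals $g(x)$ at $x$. For a product of kernels, $\|g\mu\|_1\le\|g\|_{1-\theta}\|\mu\|_\theta$ (Aronszajn, 1950). Hence $v_n\ge e^{-L/b-o(L)}$, uniformly over at least $\gamma^2N/2$ inputs. Since $b>1$, (5) gives $\mathcal K>\kappa$. ∎

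## D Proof of Theorem 3: Looking ahead

Let $F(c)=\pi^2/4-\mathrm{Li}_2(e^{-2\beta c})$. This function is concave, positive and bounded, with $F(0)=\pi^2/12$. So $F(c)/c^2$ decreases strictly from $\infty$ to $0$, and (4) has a unique positive solution. That solution is at most $\pi/2$.

Write $r=c/\sqrt L$. If $c>\pi$, the selection has at most $(1/\pi+o(1))T\sqrt L$ points and fails by the lower bound in C.2.

Now let $c$ range over a compact subset of $(0,\pi]$. The size is $(1+o(1))T\sqrt L/c$. An input that is not a grid point has $m=h/r+\mathcal O(1)$ available IPs on its right and $m'\ge L/r$ on its left. Thus $2mr^2=2\beta c+o(1)$ and $2m'r^2\to\infty$.

Since $\delta/r\to0$, at least a quarter of the inputs lie in the middle third of a grid cell. Both bounds of Lemma 2, together with (6), give

$$\log\bar v=2\log P_m(r)+\log P_\infty(r)+o(L)=-L\,\frac{F(c)}{c^2}+o(L),$$

uniformly in $c$. By (5), for every small fixed $\gamma>0$ and large $N$, the target is met at $c=c_\beta-\gamma$ and missed for all $c\ge c_\beta+\gamma$. ∎

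## E Proof of Theorem 4: Arbitrary dimension

Put $W(t)=\omega_D(a\sqrt t/\pi)^D$.

### E.1 Upper bounds

Split the cube into $\lceil a/L\rceil^D$ equal subcubes and count the IPs in each. As $W$ is proportional to volume, we may assume $a\le L$, still with $a/\sqrt L\to\infty$. This reduction is valid for the variance rule too, because ignoring the IPs of other subcubes only increases conditional variances.

**Eigenvalues.** Fix $c>0$ and let $b=a+\sqrt{(c+1)L}\sim a$. On differences of points of the cube, the kernel is within $\mathcal O(e^{-(c+1)L})$ of its periodization

$$\sum_{n\in\mathbb Z^D}e^{-\|x+bn\|^2}=\sum_{j\in\mathbb Z^D}\Big(\frac{\sqrt\pi}b\Big)^De^{-\pi^2\|j\|^2/b^2}e^{2\pi\mathrm i\,j\cdot x/b}.$$

The coefficients with $\pi^2\|j\|^2/b^2>cL+\sqrt L$ sum to $\mathcal O(L^{D/2}e^{-cL-\sqrt L})$. There are $(1+o(1))W(cL)$ other terms, each contributing rank one to the kernel matrix. So any $K_Z$ has at most $(1+o(1))W(cL)$ eigenvalues above $|Z|e^{-cL}$.

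Suppose $|Z|\sim W(cL)$, which is $e^{o(L)}$. For fixed $\theta\in(0,1]$, apply the last statement with any constant smaller than $c\theta^{2/D}$. This gives, uniformly in $Z$,

$$\log\lambda_{\lceil\theta|Z|\rceil}(K_Z)\le-c\theta^{2/D}L+o(L).\tag{7}$$

Also $\lambda_1\le|Z|$. Taking Riemann sums in $\theta$,

$$\frac1{|Z|}\log\det K_Z\le-\frac{D}{D+2}\,cL+o(L).\tag{8}$$

**Online.** We use the determinant argument familiar from information-gain bounds (Srinivas et al., 2010). The determinant is the product of the successive conditional variances. So the first $M$ points kept by the variance rule satisfy $\det K_Z>e^{-LM}$. By (8), the rule cannot keep $\lceil W(cL)\rceil$ points for any fixed $c>1+2/D$, once $L$ is large.

**Offline.** We use a subset of maximal volume (Goreinov and Tyrtyshnikov, 2001). Fix $c>1$ and put $M=\lceil W(cL)\rceil$. If the stream has at most $M$ distinct inputs, keep them all. Otherwise let $Z$ maximize $\det K_Z$ among subsets of size $M$.

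For another input $x$, let $K=K_{Z\cup\{x\}}$. By Cramer's rule and maximality, the largest diagonal entry of $K^{-1}$ is the one at $x$, which equals $1/v(x\mid Z)$. Therefore, by (7) with $\theta=1$,

$$v(x\mid Z)\le(M+1)\lambda_{M+1}(K)\le e^{-cL+o(L)}\le\eta.$$

### E.2 Offline lower bound

Take $X=\{\delta,2\delta,\dots,n\delta\}^D$, with $\delta=L^{-1/2}$ and $n=\lfloor a/\delta\rfloor$. Its kernel matrix is a tensor power of the one-dimensional matrix.

Apply Lemma 4 with $w=\sqrt{2L}$, so that $p=o(a\sqrt L)$. Each multi-index $i\in\mathbb N^D$ with $\|i\|\le(1-\gamma)2a\sqrt L/\pi$ gives an eigenvalue at least $e^{-(1-\gamma)^2L-o(L)}$. There are $(1-\gamma+o(1))^DW(L)$ such indices, and $|X|=\mathcal O(W(L))$.

As in C.2, every set of at most $(1-2\gamma)^DW(L)$ IPs has mean residual at least $e^{-(1-\gamma)^2L-o(L)}$. This exceeds $\eta$ for large $L$.

### E.3 Online lower bound

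We construct a stream in which every input has variance above $\eta$ given all earlier inputs, so that every input must be kept. The stream is a union of shifted lattices, as in multi-coset sampling (Feng and Bresler, 1996). A determinant bound shows that one of the lattices is hard to predict. Random shifts then transfer this property to all of them.

We work first with the kernel $e^{-\varepsilon\|x-x'\|^2}$ as $\varepsilon\to0$, and denote its conditional variance by $v_\varepsilon$. Its spectral density and RKHS norm are

$$s_\varepsilon(\xi)=(\pi/\varepsilon)^{D/2}e^{-\pi^2\|\xi\|^2/\varepsilon},\qquad\|g\|_\varepsilon^2=\int\frac{|\hat g|^2}{s_\varepsilon}.$$

Fix $m\ge2$. Let $j_1,\dots,j_m$ be $m$ shortest vectors of $\mathbb Z^D$, and set

$$E_m=\frac{\pi^2}m\sum_{l=1}^m\big(\|j_l\|+\sqrt D\big)^2.$$

Counting lattice points in a ball gives

$$E_m\sim\pi^2\frac D{D+2}\Big(\frac m{\omega_D}\Big)^{2/D}\qquad(m\to\infty).\tag{9}$$

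Draw $p_1,\dots,p_m$ independently and uniformly from $[0,1)^D$. Write $x^{(1)}$ for the first coordinate of $x$, and define

$$Y=\bigcup_i(p_i+\mathbb Z^D),\qquad Y^-=Y\cap\{x^{(1)}<0\},\qquad Y_i^-=Y^-\setminus(p_i+\mathbb Z^D).$$

The determinant of $V=(e^{2\pi\mathrm i\,j_l\cdot p_i})_{i,l}$ is a nonzero trigonometric polynomial in the shifts, so it is almost surely nonzero. Let $\mathcal G$ be the event that $(\pi/\varepsilon)^{mD/2}|\det V|^2\ge1$ and that the numbers $p_i^{(1)}$ are at least $\varepsilon$ apart. Then $\mathbb P(\mathcal G)\to1$.

**Step 1: One lattice is hard to predict.** We show that on $\mathcal G$,

$$\max_i v_\varepsilon(p_i\mid Y^-)\ge e^{-E_m/\varepsilon}.\tag{10}$$

The stationary vector field $(f(p_i+n))_{i\le m}$, $n\in\mathbb Z^D$, has spectral density matrix

$$S(\xi)=\sum_{j\in\mathbb Z^D}s_\varepsilon(\xi+j)\,w(\xi+j)w(\xi+j)^*,\qquad w(\xi)=(e^{2\pi\mathrm i\,\xi\cdot p_i})_{i\le m},$$

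for $\xi\in[-\frac12,\frac12]^D$. Keeping only the terms $j_1,\dots,j_m$ gives

$$\det S(\xi)\ge|\det V|^2\prod_ls_\varepsilon(\xi+j_l)\ge e^{-mE_m/\varepsilon}.$$

For a finite cube $Q\subset\mathbb Z^D$, let $K^Q$ be the kernel matrix of the points $p_i+n$, $n\in Q$. It is a compression of the operator of multiplication by $S$. Applying Jensen's inequality to each eigenvector of $K^Q$ and summing gives

$$\log\det K^Q\ge|Q|\int\operatorname{tr}\log S(\xi)\,d\xi\ge-|Q|\,mE_m/\varepsilon.$$

Order these points by their first coordinate, and write the determinant as a product of conditional variances. All factors are at most $1$. If $n$ is at distance more than $R+1$ from the boundary of $Q$, the factor at $p_i+n$ is at most $v_\varepsilon(p_i\mid Y^-\cap[-R,R]^D)$.

Let $Q$ grow, and then let $R\to\infty$. We obtain $\sum_i\log v_\varepsilon(p_i\mid Y^-)\ge-mE_m/\varepsilon$, which proves (10).

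**Step 2: Each lattice is hard to predict from the others.** We show that the shifts can be chosen in $\mathcal G$ so that

$$v_\varepsilon(p_i\mid Y_i^-)\ge e^{-(E_m+o(1))/\varepsilon}\quad\text{for every }i.\tag{11}$$

Let $\mathcal A_i$ be the event that $\max_{x\in[0,1]^D}v_\varepsilon(x\mid Y_i^-)\ge e^{-E_m/\varepsilon}$. It does not depend on $p_i$, and it contains $\mathcal G$ by (10).

Condition on the other shifts and suppose $\mathcal A_i$ holds. By (1), some $g$ vanishing on $Y_i^-$ satisfies

$$\|g\|_\varepsilon\le1,\qquad\max_{[0,1]^D}|g|\ge e^{-E_m/(2\varepsilon)}.$$

Fourier inversion and the Cauchy–Schwarz inequality show that $g$ is entire, with $|g(x+\mathrm iy)|\le e^{2\varepsilon\|y\|^2}$. By Cauchy's estimates on the complex ball of radius $1/\varepsilon$, its Taylor polynomial $U$ of degree $d$ at the origin satisfies

$$\max_{[0,1]^D}|g-U|\le2e^{2/\varepsilon}(\sqrt D\,\varepsilon)^{d+1}.$$

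This is at most $e^{-E_m/\varepsilon}$ for some $d=\mathcal O\big(1/(\varepsilon\log(1/\varepsilon))\big)=o(1/\varepsilon)$.

We use the Remez inequality of Brudnyi and Ganzburg (1973). For a real polynomial $U$ of degree at most $d$ and a set $\Omega\subset[0,1]^D$ of positive measure, it states that

$$\max_{[0,1]^D}|U|\le(4D/|\Omega|)^d\sup_\Omega|U|.$$

Thus $|U|\ge\frac12(16Dm)^{-d}\max|U|$ outside a set of measure at most $1/(4m)$. Outside the same set, $g^2\ge e^{-(E_m+o(1))/\varepsilon}$, with an error term that does not depend on the shifts.

Since $p_i$ is uniform, a union bound shows that $\mathcal G$ and (11) hold together with probability at least $3/4-o(1)$. Fix such shifts.

**Step 3: Removing the remaining points.** With $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, define

$$\mu_i(x)=\prod_{\nu=1}^D\operatorname{sinc}\big(x^{(\nu)}-p_i^{(\nu)}\big)\prod_{l\ne i}\frac{\sin\big(\pi(x^{(1)}-p_l^{(1)})/m\big)}{\sin\big(\pi(p_i^{(1)}-p_l^{(1)})/m\big)}.$$

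This function equals $1$ at $p_i$. It vanishes on the rest of $p_i+\mathbb Z^D$, and on the points of the other lattices with $0\le x^{(1)}<1$. On $\mathcal G$, it is the Fourier transform of a measure on $[-1,1]^D$ with total variation at most $(m/\varepsilon)^m$.

Fix $\gamma>0$ and put $\varepsilon'=(1+\gamma)\varepsilon$. The inequality $\|\xi+\zeta\|^2\le(1+\gamma)\|\xi\|^2+(1+1/\gamma)\|\zeta\|^2$ gives

$$\|e^{2\pi\mathrm i\,\zeta\cdot x}g\|_{\varepsilon'}^2\le(1+\gamma)^{D/2}e^{\pi^2\|\zeta\|^2/(\gamma\varepsilon)}\|g\|_\varepsilon^2.$$

Multiply an extremal function for (11) by $\mu_i$, and integrate this bound over the measure using the triangle inequality. The product vanishes at every point of $Y\cap\{x^{(1)}<1\}$ except $p_i$. Therefore

$$v_{\varepsilon'}\big(p_i\mid (Y\cap\{x^{(1)}<1\})\setminus\{p_i\}\big)\ge\exp\Big(-\frac{E_m+\pi^2D/\gamma+o(1)}\varepsilon\Big).\tag{12}$$

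**Step 4: Counting.** Choose $m$ so large that $\pi^2D/\gamma<\gamma E_m$, and set $\varepsilon=(1+\gamma)E_m/L$. For large $L$, the right side of (12) exceeds $e^{-L}=\eta$.

Return to the kernel $k$, and take the stream $X=\sqrt{\varepsilon'}\,Y\cap[0,a]^D$, sorted by its first coordinate. By (12) and periodicity, each input has variance above $\eta$ given all earlier inputs. Hence

$$M_{\rm on}(X)=|X|=(1+o(1))\,m\,a^D\Big(\frac L{(1+\gamma)^2E_m}\Big)^{D/2}.$$

Divide by $W(L)$ and let $L\to\infty$, then $m\to\infty$, then $\gamma\to0$. By (9), the limit is $(1+2/D)^{D/2}$, which matches the upper bound in E.1. ∎
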